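\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Bin}{\mathrm{Bin}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Value of Independent Data\\ in Monoculture Robust Learning}
\author{Claude}
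\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CKR26} measure algorithmic monoculture by the probability that $k$ learned hypotheses all misclassify the same point, and take training on $k$ independent datasets as the standard to match. We ask how good that standard is. In realizable learning with VC dimension $d$ and $n$ examples per agent, we show that independent ERMs have expected monoculture error $O((d/n)k^{-1/d})$, and that in the worst case no accurate algorithms do better. Independence can therefore be worth only a constant factor until $k$ is exponential in $d$. We then determine the optimal error for every VC class and every pattern of overlap among the datasets, for large $n$ and up to a factor depending only on the class. Each class has an integer \emph{witness number} $r\le d$. If $r=0$, joint failure can be eliminated. Otherwise, the optimal error is the mass at which a subpopulation becomes likely to place $r$ examples in a single agent's dataset. One learner attains it for all patterns, with no coordination among the agents. In particular, the sizes of independent datasets combine in the $\ell_r$ norm, and a common pool of $\Theta(k^{1/r}n)$ examples is necessary and sufficient to match $k$ independent datasets. The witness number is $1$ for unions of intervals, $2$ for boxes in any dimension above one, and linear in the dimension for halfspaces.
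\end{abstract}

\section{Introduction}

Consider a qualified applicant who approaches $k$ lenders, each of which screens applications with a learned classifier. One approval is enough, so the applicant is harmed only if all $k$ classifiers are wrong. If the lenders train on the same data, this may be almost as likely as a mistake by one of them. This is a form of \emph{algorithmic monoculture} \citep{KR21}, and the obvious remedy is for each lender to collect its own data.

\citet{CKR26} make this remedy the benchmark of their theory of monoculture robust learning. If one run of a learner errs on $x$ with probability $q_x$, then $k$ runs on independent datasets all err with probability $q_x^k$, and they study when a single dataset can give comparable decay. But $q_x^k$ is small only if $1-q_x$ is large compared with $1/k$. Standard accuracy bounds leave open whether a learner's mistakes fall mostly on people whom it almost never gets right. Those people would gain little from independent data.

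This paper asks: how much joint failure does independent data remove, and how much of the benefit survives when the datasets overlap? We let each agent hold an arbitrary part of a common pool of examples and use any accurate algorithm. A shared sample and independent samples are the two extreme cases.

The answer depends on how many members of a rare subpopulation must be seen \emph{together} before an accurate learner has a chance of classifying another member correctly. For some classes one is enough, and then every example in the pool counts, whoever holds it. For other classes $d$ are needed, and examples scattered among different agents are of no use. We show that this number determines the optimal error for every way of sharing the data.

\subsection*{Contributions.}

\textbf{1. Problem formulation.} Section~\ref{sec:model} introduces sharing patterns and the witness number $r$ of a class. For a pattern $\cI$, the threshold $\theta_r(\cI)$ is the mass at which a subpopulation has even odds of placing $r$ examples in some agent's dataset. We compute or bound $r$ for several standard classes.

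\textbf{2. Lower bounds for all algorithms.} In Section~\ref{sec:lower} we show that for every class with $r\ge1$ and all large $n$, agents with error $O(1/n)$ must fail jointly, with probability at least $1/4$, on each member of a subpopulation of mass $\theta_r(\cI)$. They may use different improper algorithms and shared randomness. For one class with $r=d$, we prove an $\Omega(\theta_d(\cI))$ bound on the expected monoculture error whenever $n\ge2d$ and $k(\epsilon+\delta)\le1/8$.

\textbf{3. One learner for all patterns.} In Section~\ref{sec:upper} we give a learner with expected error $O_\cH(1/n)$ that uses one private random bit. If every agent runs it, the expected monoculture error is $O_\cH(\theta_r(\cI))$ for every pattern and every $k$. This gives the optimal rate $k^{-1/r}/n$ for independent datasets, and shows that an overlapping design attains it with $k^{1/r}n$ examples in place of $kn$.

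\textbf{4. Sample splitting with ERM.} In Appendix~\ref{sec:erm} we prove that any ERM, run on $k\ge2$ independent samples, has expected monoculture error $O((d/n)k^{-1/d})$, with a universal constant. This sharpens the $O(d/n)$ bound that follows from \citet{AHLZ24}, and it matches our lower bound in $d$, $n$ and $k$.

Proofs not given in the text appear in Appendix~\ref{sec:proofs}.

\subsection{Related Work}

\citet{KR21} formalized algorithmic monoculture, and \citet{BCKJL22} measured how shared data and components homogenize outcomes. We use the learning model of \citet{CKR26}. Their lower bound concerns a subpopulation that is absent from the data. Ours also applies when the subpopulation appears many times in the pool, but too few times in each dataset.

The closest quantitative result is the $O(d/n)$ bound of \citet{AHLZ24} on the expected joint error of two independent ERMs. \citet{RZ26} bound the higher moments of this overlap to prove that a majority of three is optimal. These bounds concern two hypotheses and give no decay in $k$. Appendix~\ref{sec:erm} uses the first bound, together with its authors' idea of studying level sets of $q_x$. Training a hypothesis on examples that fall in the common error region of earlier ones is an idea of \citet{Simon15} and \citet{Hanneke16}. In Section~\ref{sec:upper} we combine it with multi-round exposure, as used for random graphs, to handle arbitrary overlaps.

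The witness number is related to the inference dimension of \citet{KLMZ17}, which asks that in every large set some label be forced by queries on the other points. Lemma~\ref{lem:rescue} adapts their symmetry argument. Our definition counts how many of the other points are needed, and it permits guesses that are affordable but not forced. Witness number zero corresponds to a finite star number \citep{HY15}, the setting of perfect selective classification \citep{EW10}. \citet{Jiang26} determines, for every class, the minimax risk of a single learner that may abstain. That learner sees all the data, so the question of how examples are divided does not arise. Our learner modifies the one-inclusion algorithm of \citet{HLW94}.

\section{Model}\label{sec:model}

We work in the realizable setting. To avoid questions of measurability, the domain $\cX$ is countable. The class $\cH\subseteq\{0,1\}^\cX$ has VC dimension $1\le d<\infty$. An \emph{example} is a pair $z=(x,y)$, and $\bar z=(x,1-y)$ is the same point with the opposite label. A set of examples is \emph{realizable} if some hypothesis in $\cH$ agrees with all of them. A distribution $\cD$ over examples is realizable if its support is, and we write $f^*\in\cH$ for a target that agrees with the support. The error of $h$ is $\cL_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$.

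\paragraph{Sharing patterns.} A \emph{sharing pattern} is a tuple $\cI=(I_1,\dots,I_k)$ of subsets of $[N]$. Throughout, $n=\max_i|I_i|$. A pool $Z_1,\dots,Z_N$ is drawn i.i.d.\ from $\cD$. Agent $i$ receives $(Z_u)_{u\in I_i}$ and returns a hypothesis $h_i\colon\cX\to\{0,1\}$. The agents may know $\cI$, use different algorithms, and share a random seed that is independent of the pool. They are \emph{$(\epsilon,\delta)$-accurate} if $\Pr[\cL_\cD(h_i)>\epsilon]\le\delta$ for every $i$ and every realizable $\cD$.

\begin{definition}[Monoculture error, \citealp{CKR26}]
The \emph{individual monoculture error} at $x$ is the probability, over the pool and the seed, that $h_i(x)\ne f^*(x)$ for all $i\in[k]$. The \emph{expected monoculture error} $\Gamma$ is its mean over $x$ drawn from $\cD$.
\end{definition}

\begin{definition}[Threshold]
Let $1\le r\le n$. A set $W\subseteq[N]$ is \emph{$r$-rich} if $|W\cap I_i|\ge r$ for some $i$. Let $W_p$ contain each element of $[N]$ independently with probability $p$. The \emph{threshold} $\theta_r(\cI)$ is the unique $p$ for which $W_p$ is $r$-rich with probability $1/2$.
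\end{definition}

\begin{observation}\label{obs:theta}
Let $1\le r\le n$ and $\nu=(\sum_i|I_i|^r)^{1/r}$.
\begin{enumerate}
\item[(a)] Every pattern satisfies $\max\{r/(2N),\,r/(2e\nu)\}\le\theta_r(\cI)\le r/n$.
\item[(b)] If the $I_i$ are disjoint and each has size at least $r$, then $\theta_r(\cI)\le 2r/\nu$.
\item[(c)] If every $r$-subset of $[N]$ lies in some $I_i$, then $\theta_r(\cI)\le r/N$.
\end{enumerate}
\end{observation}

\paragraph{Affordable guesses.} An accurate learner need not always predict the likelier label, because it can afford a bounded number of extra leave-one-out mistakes. An \emph{$\ell$-suspect map} $\sigma$ says where to spend them. It assigns to every finite realizable set $V$ a subset $\sigma(V)\subseteq V$ of at most $\ell$ \emph{suspects}. A finite set $U$ \emph{vouches for} an example $z$ if $U\cup\{z\}$ is realizable and
\[
U\cup\{\bar z\}\text{ is not realizable}\qquad\text{or}\qquad \bar z\in\sigma(U\cup\{\bar z\}).
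\]
In the first case $U$ forces the label of $z$. In the second case, a learner that predicts this label and is wrong has erred on a suspect. For a sequence $z_1,\dots,z_m$ and $T\subseteq[m]$, write $z_T=\{z_t:t\in T\}$.

\begin{definition}[Witness number]\label{def:witness}
We say that \emph{$j$ witnesses suffice} for $\cH$ if there are integers $m>j$ and $\ell$, and an $\ell$-suspect map, with the following property. For every finite set $B$ and all examples $z_1,\dots,z_m$ (repetitions allowed) such that $B\cup z_{[m]}$ is realizable, there are $T\subseteq[m]$ with $|T|=j$ and $t\in[m]\setminus T$ such that $B\cup z_T$ vouches for $z_t$. The \emph{witness number} $r(\cH)$ is the least such $j\ge0$.
\end{definition}

Here $z_1,\dots,z_m$ represent a subpopulation and $B$ represents the rest of an agent's data. If $j$ witnesses suffice then so do $j+1$: take $m+1$ examples and add the last one to $B$. Recall that the \emph{star number} is the supremum of the sizes of finite realizable sets that stay realizable when any one label is flipped \citep{HY15}.

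\begin{proposition}\label{prop:values}
Every class has $r(\cH)\le d$, and $r(\cH)=0$ if and only if its star number is finite. Moreover, for $s\ge1$ and $D\ge2$:
\begin{enumerate}
\item[(a)] unions of at most $s$ intervals in $\Q$ have $r=1$;
\item[(b)] axis-parallel boxes in $\Q^D$ have $r=2$;
\item[(c)] graphs in $\Q^2$ of rational polynomials of degree less than $s$ have $r=d=s$;
\item[(d)] halfspaces in $\Q^D$ have $\lfloor (D+1)/3\rfloor\le r\le\lfloor D/2\rfloor+1$.
\end{enumerate}
\end{proposition}

\textbf{Goal.} Given $\cH$ and $\cI$, we seek the smallest worst-case value of $\Gamma$ among agents whose own errors have the optimal order $1/|I_i|$.

\section{Lower Bounds on Monoculture Error}\label{sec:lower}

We first ask what no choice of algorithms can avoid.
\begin{center}
\textbf{How large a subpopulation can be failed by all $k$ agents, even if their datasets are independent?}
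\end{center}
We begin with one class for which the obstacle is easy to see.

\begin{theorem}\label{thm:poly}
For every $d\ge1$ there is a class of VC dimension $d$ with the following property. For every pattern with $n\ge2d$ and all $(\epsilon,\delta)$-accurate agents with $k(\epsilon+\delta)\le1/8$, some realizable distribution has $\Gamma\ge\theta_d(\cI)/5$. In particular, for $k$ independent datasets of size $n$,
\[
\Gamma\ \ge\ \frac{1}{10e}\cdot\frac dn\cdot k^{-1/d}.
\]
\end{theorem}

The construction follows the secret sharing scheme of \citet{Shamir79}. The positive examples lie on the graph of a random polynomial of degree less than $d$ over a large finite field, and the negative examples fill the rest of the plane. To an agent with fewer than $d$ positive examples, a new positive point looks like a negative one, so accuracy forces the agent to reject it almost always. If the positives have mass $\theta_d(\cI)$, then with probability $1/2$ all agents are in this position.

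For $k\le2^d$ the bound is $\Omega(d/n)$. Agents who all deploy one hypothesis, trained optimally on $n$ examples, already achieve $d/(n+1)$. Some restriction on $k\epsilon$ is necessary, as in \citet{CKR26}: if every agent flips each prediction independently with probability $\epsilon\le1/2$, the joint failure probability is at most $(1-\epsilon)^k$ regardless of the data.

The next theorem finds the same obstacle in every class, with $r(\cH)$ in place of $d$.

\begin{theorem}\label{thm:lower}
Let $r=r(\cH)\ge1$, $k\ge1$ and $K\ge1$. There are $\delta_0=\delta_0(k,r)>0$ and $n_0=n_0(\cH,k,K)$ such that the following holds. For every pattern with $k$ agents and $n\ge n_0$, and all $(K/n,\delta_0)$-accurate agents, there are a realizable distribution and a set of points of mass $\theta_r(\cI)$, each of which has individual monoculture error at least $1/4$. In particular, $\Gamma\ge\theta_r(\cI)/4$.
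\end{theorem}

The proof turns the agents themselves into a suspect map. An example in $V$ is a suspect if some agent, trained on a simple distribution over $V$, errs on it with noticeable probability. Accuracy bounds the number of suspects. Since $r-1$ witnesses do not suffice, this map fails on some $B,z_1,\dots,z_m$. The $z_t$ then form a subpopulation on which an agent is almost always wrong unless it has seen $r$ members or the test point itself.

\section{Monoculture Robustness via Hedging}\label{sec:upper}

We now match Theorem~\ref{thm:lower}. We start from the guarantee of the one-inclusion algorithm.

\begin{fact}[\citealp{HLW94}]\label{fact:oig}
One can assign to each finite realizable set $U$ a hypothesis $g_U$ that agrees with $U$, so that every finite realizable set $V$ contains at most $d$ examples $z$ misclassified by $g_{V\setminus\{z\}}$.
\end{fact}

Fix $r=r(\cH)$, and let $m$, $\ell$ and $\sigma$ be as in Definition~\ref{def:witness} for $j=r$.

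\begin{definition}[Hedged learner]
Let $U$ be the set of examples in the training sample. Draw a private fair bit $b$ and return
\[
h(x)=\begin{cases} b&\text{if $U$ vouches for $(x,b)$,}\\ g_U(x)&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:accuracy}
On $n'$ examples, the hedged learner has expected error at most $(d+\ell)/(n'+1)$.
\end{lemma}

\begin{lemma}\label{lem:rescue}
Let $B$ be a finite set and $Q$ a distribution such that the union of $B$ and the support of $Q$ is realizable. Draw $z_1,\dots,z_r,z$ independently from $Q$. The hedged learner trained on $B\cup\{z_1,\dots,z_r\}$ is correct on $z$ with probability at least $1/(2m^{r+1})$.
\end{lemma}

\begin{remark}
If $r=0$, taking $z_1=\dots=z_m$ in Definition~\ref{def:witness} shows that every training set vouches for every correctly labeled example. Two agents who fix opposite bits then never err together. From now on we assume $r\ge1$.
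\end{remark}

\subsection{The Exposure Argument}

With overlapping datasets there is no product formula for the joint failure probability. A few agents may cover the whole pool, so that the others have no fresh data at all. We therefore reveal the pool gradually and inspect only a few agents, chosen adaptively. The argument has three steps.
\begin{enumerate}
\item \textbf{Finding a useful agent.} We track the region on which all inspected agents err, and randomly mark unexposed pool positions whose examples fall in it. We tune the marking rate to the threshold, so with constant probability some agent holds $r$ marked positions.
\item \textbf{Shrinking the region.} By Lemma~\ref{lem:rescue}, that agent is correct on a constant fraction of the region in expectation, whatever else it holds.
\item \textbf{Accounting for what was revealed.} Each round uses up some of the pool. A potential function shows that when we can no longer continue, the expected mass of the region is of the order of the threshold.
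\end{enumerate}

Let every agent run the hedged learner with an independent bit. Write $\theta=\theta_r(\cI)$ and $\lambda=1/(8m^{r+1})$. For each $r$-rich $W$, fix an agent $i(W)$ and an $r$-set $\pi(W)\subseteq W\cap I_{i(W)}$. For other $W$, put $\pi(W)=\emptyset$. The cost of exposing a set $J\subseteq[N]$ is
\[
\beta(J)=\Pr[\pi(W_\theta)\cap J\ne\emptyset].
\]
The function $\beta$ is monotone and subadditive, and $\beta(J)\le\theta|J|$.

\paragraph{The process.} At time $t$, some agents have been \emph{visited}, meaning that their examples and bits have been revealed. Let $J_t$ be the set of positions whose examples have been revealed, and put $\beta_t=\beta(J_t)$. Let $R_t$ be the set of examples in the support of $\cD$ that all visited agents misclassify, and put $P_t=\cD(R_t)$. Let $\cF_t$ denote everything revealed so far. We maintain a number $a_t\in[0,1)$ and the following invariant.
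\begin{quote}
$(*)$ Given $\cF_t$, the examples $Z_u$ with $u\notin J_t$ are i.i.d. Their law $\cD_t$ equals $\kappa_t\cD$ on $R_t$, for a number $\kappa_t\ge1-a_t$. The bits of the unvisited agents are fair, mutually independent, and independent of these examples.
\end{quote}
To start, visit a fixed agent that holds $n$ examples, and put $a_0=0$. Then $(*)$ holds with $\cD_0=\cD$. Stop at the first time $t=\tau$ at which
\begin{equation}\label{eq:stop}
P_t=0\qquad\text{or}\qquad a_t+\theta/P_t\ge1\qquad\text{or}\qquad\beta_t\ge1/4.
\end{equation}
At a time $t<\tau$, mark each $u\notin J_t$ with $Z_u\in R_t$ independently with probability $\theta/(\kappa_tP_t)$. This is less than $1$ because $\kappa_t\ge1-a_t>\theta/P_t$. Reveal the set $W$ of marked positions, but not the coins used for marking. Then reveal the marked examples and, if $W$ is $r$-rich, visit agent $i(W)$. Put $a_{t+1}=a_t+\theta/P_t$. Since $a_t$ grows by at least $\theta$ per round and stays below $1$, we have $\tau\le1/\theta$.

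\begin{lemma}\label{lem:round}
Each round preserves $(*)$. On the event $t<\tau$,
\[
\E[P_{t+1}\mid\cF_t]\le(1-\lambda)P_t
\qquad\text{and}\qquad
\E[\beta_{t+1}\mid\cF_t]\le\beta_t+2n\theta.
\]
\end{lemma}

These two estimates give the main theorem of this section.

\begin{theorem}\label{thm:upper}
Let $r=r(\cH)\ge1$, and let every agent run the hedged learner with an independent bit. For every $k$, every pattern with $n\ge r$ and every realizable distribution,
\[
\Gamma\le C_\cH\,\theta_r(\cI),\qquad\text{where } C_\cH=144(d+\ell)m^{r+1}.
\]
\end{theorem}

\begin{proof}
An example in the support that all agents misclassify lies in $R_\tau$, so $\Gamma\le\E[P_\tau]$. Define
\[
\Phi_t=P_t\Big(a_t^2+\beta_t+\frac{2n\theta}{\lambda}\Big)-\frac{\theta}{\lambda}a_t.
\]
Suppose $t<\tau$. Then $a_{t+1}$ is determined by $\cF_t$, and $P_{t+1}\le P_t$. Lemma~\ref{lem:round} and the inequality $(1-\lambda)(u+v)^2\le u^2+v^2/\lambda$ give
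\begin{align*}
\E[P_{t+1}a_{t+1}^2\mid\cF_t]&\le P_ta_t^2+\frac{\theta^2}{\lambda P_t}=P_ta_t^2+\frac\theta\lambda(a_{t+1}-a_t),\\
\E[P_{t+1}\beta_{t+1}\mid\cF_t]&\le P_t\beta_t+2n\theta P_t,\\
\frac{2n\theta}{\lambda}\,\E[P_{t+1}\mid\cF_t]&\le\frac{2n\theta}{\lambda}P_t-2n\theta P_t.
\end{align*}
Adding these shows that $\Phi$ is a supermartingale up to the bounded stopping time $\tau$. We have $\beta_0\le n\theta$, and $\E[P_0]\le(d+\ell)/n$ by Lemma~\ref{lem:accuracy}. Hence $\E[\Phi_\tau]\le\E[\Phi_0]\le3(d+\ell)\theta/\lambda$. Since $a_\tau<1$,
\[
\E\big[P_\tau(a_\tau^2+\beta_\tau)\big]\le\big(3(d+\ell)+1\big)\theta/\lambda.
\]
By \eqref{eq:stop}, at least one of $P_\tau\le2\theta$, $a_\tau\ge1/2$ and $\beta_\tau\ge1/4$ holds. In each case $P_\tau\le2\theta+4P_\tau(a_\tau^2+\beta_\tau)$. Taking expectations gives $\E[P_\tau]\le18(d+\ell)\theta/\lambda=C_\cH\theta$.
\end{proof}

\begin{corollary}\label{cor:main}
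Let $r=r(\cH)\ge1$. Fix $k\ge1$, $K\ge d+\ell$ and $\alpha\in(0,1]$. Let $\Gamma^*(\cI)$ be the infimum of the worst-case value of $\Gamma$ over agents satisfying $\E[\cL_\cD(h_i)]\le K/|I_i|$ for all $i$ and all realizable $\cD$. For all sufficiently large $n$, every pattern of $k$ datasets with sizes in $[\alpha n,n]$ satisfies
\[
\tfrac14\,\theta_r(\cI)\ \le\ \Gamma^*(\cI)\ \le\ C_\cH\,\theta_r(\cI).
\]
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:accuracy} with Theorem~\ref{thm:upper}. By Markov's inequality, any such agents are $(K/(\alpha\delta_0n),\delta_0)$-accurate, so Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

Neither constant depends on $k$, $K$, $\alpha$ or the pattern. By Observation~\ref{obs:theta}, independent datasets of sizes $n_1,\dots,n_k$ have
\[
\Gamma^*=\Theta_\cH\big((n_1^r+\dots+n_k^r)^{-1/r}\big).
\]
For equal sizes this is $1/(kn)$ for unions of intervals, $1/(\sqrt k\,n)$ for boxes, and $k^{-\Theta(1/D)}/n$ for halfspaces in dimension $D$.

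\paragraph{How large must a common pool be?} Suppose each of $k$ agents is to hold $n$ examples, with $r$ dividing $n$. Let $s$ be the largest integer with $\binom sr\le k$, so that $(s/r)^r\le k<\binom{s+1}{r}\le(2es/r)^r$. Form a pool of $s$ blocks of size $n/r$. Give each agent $r$ blocks, using every choice of $r$ blocks at least once. The pool has size $N=sn/r\le k^{1/r}n$, and Observation~\ref{obs:theta}(c) gives $\theta_r\le2er/(k^{1/r}n)$. This design therefore matches the worst-case error of $k$ independent datasets up to a factor depending only on $\cH$. Conversely, every pattern has $\theta_r\ge r/(2N)$. So in the regime of Corollary~\ref{cor:main}, a pool of size $\Theta_\cH(k^{1/r}n)$ is necessary and sufficient.

\section{Discussion}

\citet{CKR26} separate joint failures caused by an unrepresentative sample from those caused by the learner's seed. Our lower bounds exhibit a third kind, which survives both fresh samples and fresh seeds. The information needed to classify a subpopulation is present among the agents, but none of them holds enough of it, and accuracy prevents them from guessing.

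The witness number measures the size of this effect. When $r=1$, independent datasets protect against joint failure as well as one hypothesis trained on their union, up to a factor depending on the class. When $r$ is large, doubling every dataset lowers the threshold about as much as multiplying the number of agents by $2^r$. For such classes, requiring firms to keep their data separate can leave many more people rejected by everyone than letting them pool it.

\textbf{Future Work.} Several quantitative questions remain. The constant $C_\cH$ can be large, the sample size $n_0$ in Theorem~\ref{thm:lower} comes from compactness, and we do not know the exact witness number of halfspaces. The hedged learner is improper, its accuracy is bounded in expectation, and we make no claim about its running time. It would be interesting to find the corresponding exponent for proper learners and under label noise.

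\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2024)]{AHLZ24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy.
Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024. arXiv:2403.08831.

\bibitem[Bommasani et~al.(2022)]{BCKJL22}
R.~Bommasani, K.~Creel, A.~Kumar, D.~Jurafsky, and P.~Liang.
Picking on the same person: Does algorithmic monoculture lead to outcome homogenization? In \emph{NeurIPS}, 2022.

\bibitem[Chazelle(1990)]{Chazelle90}
B.~Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. \emph{Journal of the ACM}, 37(2), 1990.

\bibitem[Cohen et~al.(2026)]{CKR26}
L.~Cohen, J.~Kleinberg, and O.~Reingold. Monoculture robust learning. arXiv:2611.24881, 2026.

\bibitem[El-Yaniv and Wiener(2010)]{EW10}
R.~El-Yaniv and Y.~Wiener. On the foundations of noise-free selective classification. \emph{JMLR}, 11, 2010.

\bibitem[Hanneke(2016)]{Hanneke16}
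S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17(38), 2016.

\bibitem[Hanneke and Yang(2015)]{HY15}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.

\bibitem[Jiang(2026)]{Jiang26}
Y.~Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653, 2026.

\bibitem[Kaas and Buhrman(1980)]{KB80}
R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1), 1980.

\bibitem[Kane et~al.(2017)]{KLMZ17}
D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.

\bibitem[Kleinberg and Raghavan(2021)]{KR21}
J.~Kleinberg and M.~Raghavan. Algorithmic monoculture and social welfare. \emph{PNAS}, 118(22), 2021.

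\bibitem[Rawal and Zhivotovskiy(2026)]{RZ26}
D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

\bibitem[Shamir(1979)]{Shamir79}
A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22(11), 1979.

\bibitem[Simon(2015)]{Simon15}
H.~U. Simon. An almost optimal PAC algorithm. In \emph{COLT}, 2015.

\bibitem[Vapnik and Chervonenkis(1974)]{VC74}
V.~Vapnik and A.~Chervonenkis. \emph{Theory of Pattern Recognition}. Nauka, 1974.

\end{thebibliography}

\appendix

\section{Sample Splitting with ERM}\label{sec:erm}

The sample partitioning algorithm of \citet{CKR26} runs one ERM on $k$ independent samples of size $n$. Here an ERM is a deterministic rule that returns a hypothesis of $\cH$ consistent with the sample. If $q_x$ is its probability of erring at $x$, then $\Gamma=\E_x[q_x^k]$.

\begin{fact}[\citealp{AHLZ24}, Lemma 5]\label{fact:two}
There is a universal constant $C_0\ge1$ such that $\E_x[q_x^2]\le C_0d/n$ for every ERM and every realizable distribution.
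\end{fact}

\begin{theorem}\label{thm:erm}
For every ERM, every realizable distribution, $n\ge d$ and $k\ge2$,
\[
\E_x[q_x^k]\le24\,C_0\,\frac dn\,k^{-1/d}.
\]
\end{theorem}

We use the following estimate, valid for integers $1\le j\le n$ and $p\le j/n$:
\begin{equation}\label{eq:bin}
\Pr[\Bin(n,p)\ge j]\ge\tfrac12(np/j)^j.
\end{equation}
Indeed, $\Bin(n,j/n)$ has median $j$ \citep{KB80}. Keeping each success with probability $np/j$ produces $\Bin(n,p)$, and the first $j$ successes are all kept with probability $(np/j)^j$.

\begin{lemma}\label{lem:ermrescue}
Let $Q$ be a realizable distribution, and let $A$ map each $d$-tuple from its support to a hypothesis of $\cH$ consistent with that tuple. For independent $z_1,\dots,z_d,z\sim Q$, the hypothesis $A(z_1,\dots,z_d)$ is correct on $z$ with probability at least $4^{-d}$.
\end{lemma}

\begin{proof}
Draw $w_1,\dots,w_{d+1}$ from $Q$. For each proper subset $T$ of $[d+1]$, extend $(w_t)_{t\in T}$ to a $d$-tuple by fresh draws from $Q$, and let $h_T$ be the output of $A$ on it. For $t\notin T$, the event that $h_T$ is correct on $w_t$ has exactly the probability in the statement. There are $(d+1)2^d\le4^d$ such events. If none occurred, each $h_T$ would be correct on $w_t$ exactly when $t\in T$. Together with the target, these hypotheses would shatter $d+1$ points. So one of the events always occurs, and the union bound finishes the proof.
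\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
For $\eta>0$, let $R=\{x:1-q_x\le\eta\}$ have mass $p$, and put $\psi(\eta)=\E_x[q_x^2\mathbf 1\{x\in R\}]$. We claim that
\begin{equation}\label{eq:level}
\psi(\eta)\le8C_0\frac dn\eta^{1/d}.
\end{equation}
For $\eta\ge8^{-d}$ this follows from Fact~\ref{fact:two}. Let $\eta<8^{-d}$, and assume $p>0$. Condition on which sample positions fall in $R$. If there are at least $d$, condition also on all examples except the first $d$ in $R$. Lemma~\ref{lem:ermrescue} applies with $Q=\cD(\cdot\mid R)$, so
\[
\eta\ge\E_x[1-q_x\mid x\in R]\ge4^{-d}\Pr[\Bin(n,p)\ge d].
\]
The last probability is thus less than $1/2$, which forces $p<d/n$. Now \eqref{eq:bin} gives $(np/d)^d\le2\cdot4^d\eta$. Hence $\psi(\eta)\le p\le(8d/n)\eta^{1/d}$, proving \eqref{eq:level}.

The case $k=2$ follows from Fact~\ref{fact:two}. For $k\ge3$,
\[
\E_x[q_x^k]\le\E_x\big[q_x^2e^{-(k-2)(1-q_x)}\big]=\int_0^\infty e^{-u}\,\psi\Big(\frac u{k-2}\Big)\,du\le8C_0\frac dn(k-2)^{-1/d},
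\]
since $\int_0^\infty e^{-u}u^{1/d}\,du\le1$ by Jensen's inequality. Finally, $k-2\ge k/3$.
\end{proof}

\section{Omitted Proofs}\label{sec:proofs}

\subsection{Omitted Proofs from Section~\ref{sec:model}}

\begin{proof}[Proof of Observation~\ref{obs:theta}]
The probability that $W_p$ is $r$-rich is at most $Np/r$ by Markov's inequality. It is also at most $\sum_i\binom{|I_i|}{r}p^r\le(e\nu p/r)^r$. This gives the lower bounds in (a). Applying \eqref{eq:bin} to the largest dataset gives the upper bound in (a), and applying it to the whole pool gives (c).

For (b), let $p=2r/\nu$. By (a) we may assume $p<r/n$. The events $|W_p\cap I_i|\ge r$ are independent, and by \eqref{eq:bin} their probabilities sum to at least $\frac12(\nu p/r)^r\ge1$. So one of them occurs with probability at least $1-1/e>1/2$.
\end{proof}

The lower bounds in Proposition~\ref{prop:values} use the following criterion.

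\begin{lemma}\label{lem:criterion}
Let $j\ge1$. Suppose that for every $m>j$ and $\eta>0$ there are a finite set $\Omega\subseteq\cX$ and a nonempty family $F$ of $m$-tuples of distinct points of $\Omega$ such that:
\begin{enumerate}
\item[(i)] for each $(x_1,\dots,x_m)\in F$ and each $T\subseteq[m]$ of size $j$ or $m$, some $h\in\cH$ equals $1$ on $x_T$ and $0$ on the rest of $\Omega$;
\item[(ii)] a tuple in $F$ is determined by any $j+1$ of its coordinates;
\item[(iii)] the projection of $F$ onto any $j$ coordinates has size at most $\eta|F|$.
\end{enumerate}
Then $r(\cH)>j$.
\end{lemma}

\begin{proof}
Fix $m>j$ and an $\ell$-suspect map $\sigma$, and choose $\eta$ with $m4^m\ell\eta<1$. Draw $(x_1,\dots,x_m)$ uniformly from $F$, and let $z_t=(x_t,1)$. Let $B$ be a uniformly random subset of $\Omega\setminus x_{[m]}$, labeled $0$. Fix $T$ of size $j$ and $t\notin T$. By (i), both $B\cup z_{[m]}$ and $V=B\cup z_T\cup\{\bar z_t\}$ are realizable.

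Let $C$ be a uniformly random subset of $\Omega$, independent of the tuple. Let $V'$ consist of $z_T$ and the points of $C\setminus x_T$ labeled $0$. It is realizable by (i). For fixed $C$ and fixed coordinates in $T$, the set $V'$ is fixed, so by (ii) at most $\ell$ tuples have $\bar z_t\in\sigma(V')$. By (iii), $\Pr[\bar z_t\in\sigma(V')]\le\ell\eta$.

The event $C\cap x_{[m]}=\{x_t\}$ has probability $2^{-m}$ for every tuple. Conditioned on it, the tuple and $V'$ have the same joint law as the tuple and $V$. Therefore $\Pr[\bar z_t\in\sigma(V)]\le2^m\ell\eta$. There are at most $m2^m$ pairs $(T,t)$, so in some outcome no $B\cup z_T$ vouches for any $z_t$ with $t\notin T$. Thus $j$ witnesses do not suffice, and by monotonicity neither do fewer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
We use two simple facts. First, a realizable set vouches for each of its own elements. Second, suppose a rule $U\mapsto g_U$ makes at most $\ell$ leave-one-out mistakes on each finite realizable $V$, and take those mistakes as $\sigma(V)$. Then $U$ vouches for $z$ whenever $U\cup\{z\}$ is realizable and $g_U$ is correct on $z$, because $g_U$ then misclassifies $\bar z$.

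\emph{The bound $r\le d$.} Use the rule of Fact~\ref{fact:oig}, with $m=d+1$. If some $z_t$ lies in $B\cup z_{[m]\setminus\{t\}}$, the first fact applies. Otherwise the $z_t$ are $d+1$ distinct elements of $V=B\cup z_{[m]}$ outside $B$. One of them is not a leave-one-out mistake, and the second fact applies.

\emph{The case $r=0$.} If the star number is finite, let $\sigma(V)$ be the set of examples whose label can be flipped while keeping $V$ realizable. Its size is at most the star number, and $B$ vouches for every $z$ with $B\cup\{z\}$ realizable. Conversely, suppose zero witnesses suffice, and let $V$ be a realizable set in which every label can be flipped. For $w\in V$, take $B=V\setminus\{w\}$ and $z_1=\dots=z_m=\bar w$. This shows $w\in\sigma(V)$, so $|V|\le\ell$.

All four listed classes have infinite star number, so $r\ge1$ for each. For halfspaces use points on a parabola, for polynomial graphs use points on a vertical line, and for the others use any distinct points, all labeled $0$.

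\emph{(a)} Let the suspects be the examples whose left or right neighbor in $V$ has the opposite label. There are at most $4s$. Take $m=2s+2$. A target for $B\cup z_{[m]}$ divides the line into at most $2s+1$ constant pieces, so some $z_t,z_{t'}$ with $t\ne t'$ lie in one piece. Put $U=B\cup\{z_{t'}\}$. Either $z_t\in U$, or the neighbor of $z_t$ in $U$ on the side of $z_{t'}$ has the same label as $z_t$. In both cases $U$ vouches for $z_t$.

\emph{(b)} Let the suspects be the positive examples that lie outside the bounding box of the other positive examples. There are at most $2D$. If $z_t$ is negative, it lies outside the bounding box of the positives in any $B\cup z_T$, so that set vouches for it. Suppose instead that all $z_t$ are positive. If $m$ is large in terms of $D$, then $D$ applications of the Erd\H{o}s--Szekeres theorem give three of them that are weakly monotone in every coordinate. The outer two force the label of the middle one. Hence $r\le2$.

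For the lower bound we use a digit-reversal set, as in range searching \citep{Chazelle90}. Map $w\in\{0,\dots,m-1\}^L$ to the point
\[
\Big(\sum_{a=1}^Lw_am^{L-a},\ \sum_{a=1}^Lw_am^{a-1},\ 0,\dots,0\Big),
\]
and let $\Omega$ be the image. Let $F$ consist of the $Lm^{L-1}$ tuples obtained by fixing all digits but one and listing its values in increasing order. Fixing a prefix of $w$ is an interval condition on the first coordinate, and fixing a suffix is one on the second. So each tuple is cut out by a box, as is each single point. Two points determine a tuple, and $|\Omega|=(m/L)|F|$. For large $L$, Lemma~\ref{lem:criterion} applies with $j=1$.

\emph{(c)} By interpolation, $s$ points with distinct first coordinates are shattered. If $s+1$ points lie on one graph, no graph contains exactly $s$ of them. So $d=s$ and $r\le s$. For $s\ge2$, take $\Omega=[m]\times[Lsm^s]$. Let $F$ consist of the $L^s$ tuples $((t,p(t)))_{t\in[m]}$, where $p$ has its $s$ coefficients in $[L]$. For $|T|=s-1$ and a large integer $A$, the graph of $p(t)+A\prod_{u\in T}(t-u)$ meets $\Omega$ exactly in the points $(u,p(u))$ with $u\in T$. This and the graph of $p$ give (i) for $j=s-1$. Interpolation gives (ii). Each projection in (iii) has size at most $(Lsm^s)^{s-1}$, which is at most $\eta L^s$ for large $L$. Hence $r\ge s$.

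\emph{(d)} For $s\ge2$, the map
\[
(t,y)\mapsto(y^2,\ y,yt,\dots,yt^{s-1},\ t,t^2,\dots,t^{2s-2})\in\Q^{3s-1}
\]
is injective. For $\deg p<s$, the condition $(y-p(t))^2\le0$ is an affine inequality in these coordinates. So the configuration in (c) transfers to halfspaces, and $r\ge s$ whenever $3s-1\le D$.

For the upper bound, let $g_U$ be the halfspace given by the affine function of least coefficient norm that is at least $1$ on the positives of $U$ and at most $-1$ on its negatives. By the optimality conditions and Carath\'eodory's theorem for cones, at most $D+1$ constraints determine this function, and deleting any other example leaves it unchanged. So the rule makes at most $D+1$ leave-one-out mistakes. This is the support vector argument of \citet{VC74}.

Take $m=2D+3$ and $j=\lfloor D/2\rfloor+1$. Some $D+2$ of the $z_t$ share a label. By Radon's theorem, their indices split into sets $T_1$ and $T_2$ whose points have intersecting convex hulls, with $|T_1|\le j$. Use some of the other $D+1$ indices to enlarge $T_1$ to a set $T$ of size $j$. The hypothesis $g_{B\cup z_T}$ is correct on $z_{T_1}$, and both of its label regions are convex. So it is correct on some $z_t$ with $t\in T_2$, and $B\cup z_T$ vouches for this $z_t$.
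\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\F$ be the algebraic closure of the field with two elements. It is countable and has arbitrarily large finite subfields. Let $\cH$ consist of the indicators of graphs in $\F^2$ of polynomials of degree less than $d$. As in Proposition~\ref{prop:values}(c), its VC dimension is $d$. Put $\theta=\theta_d(\cI)\le d/n\le1/2$.

Take a subfield $\F_L$ of size $L$ and a uniformly random polynomial $p$ of degree less than $d$ over it. The distribution $\cD_p$ gives mass $\theta$ to the graph of $p$ in $\F_L^2$, uniformly and with label $1$. It gives mass $1-\theta$ to the rest of $\F_L^2$, uniformly and with label $0$. Let $X^+$ and $X^-$ be fresh points from these two parts. Each agent has expected error at most $\epsilon+\delta$, so
\[
\Pr[h_i(X^-)=1]\le2(\epsilon+\delta).
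\]

Modify the experiment by drawing $X^-$ and all negative points of the pool uniformly from $\F_L^2$, independently of $p$. Extend the algorithms arbitrarily to unrealizable samples. The two experiments are within total variation distance $(N+1)/L$.

Let $E_i$ be the event that agent $i$ has fewer than $d$ positive examples. In the modified experiment, condition on the seed and on a dataset for agent $i$ in $E_i$. At any first coordinate that does not occur among its positive examples, the value of $p$ is still uniform, by interpolation. So the conditional law of $X^+$ is within distance $d/L$ of the uniform law, which is the conditional law of $X^-$. Returning to the original experiment,
\[
\Pr[E_i\text{ and }h_i(X^+)=1]\le2(\epsilon+\delta)+\frac{2N+2+d}{L}.
\]
All the $E_i$ hold together with probability $1/2$, by the definition of $\theta$. Hence all agents err on $X^+$ with probability at least $1/2-1/4-k(2N+2+d)/L$, which exceeds $1/5$ for large $L$. Some fixed $p$ therefore has $\Gamma\ge\theta/5$. The bound for independent datasets follows from Observation~\ref{obs:theta}(a).
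\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
m=8kr,\qquad\eta=\frac1{8km^{r-1}e^{2r}},\qquad\delta_0=\frac\eta2,\qquad\ell=\Big\lceil\frac{2(r+1)kK}{\eta}\Big\rceil.
\]

\emph{Choosing $n_0$.} Since $r-1$ witnesses do not suffice, every $\ell$-suspect map fails Definition~\ref{def:witness}, with $j=r-1$, on some instance $(B,z_1,\dots,z_m)$. The set of $\ell$-suspect maps is a product of finite sets, so it is compact. Failure on a given instance depends on finitely many values of the map, so it is an open condition. Thus finitely many instances defeat all the maps. Let $M$ bound $|B|$ over these instances, and put $n_0=2(M+r)$. Fix a pattern with $n\ge n_0$ and agents as in the statement.

\emph{A suspect map from the agents.} Fix an enumeration of all examples. For a realizable $V$ with $|V|\le n/2$ and $a\in V$, let $\cD_{V,a}$ give mass $1/n$ to each element of $V\setminus\{a\}$ and the remaining mass, at least $1/2$, to $a$. Put $\sigma(V)=V$ if $|V|\le r$, and $\sigma(V)=\emptyset$ if $|V|>n/2$. For other $V$, declare $z\in V$ a suspect if there are an agent $i$ and an example $a\ne z$ among the first $r+1$ elements of $V$ such that
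\[
\Pr[h_i\text{ errs on }z]>\eta\quad\text{when the pool is drawn from }\cD_{V,a}.
\]
Fix $i$ and $a$. Outside an event of probability at most $\eta/2$, the hypothesis $h_i$ errs on at most $K$ elements of $V\setminus\{a\}$. So at most $2K/\eta$ such elements satisfy the display. There are $(r+1)k$ pairs $(i,a)$ and $\ell\ge r$, so $\sigma$ is an $\ell$-suspect map.

\emph{The hard subpopulation.} Take an instance with $|B|\le M$ on which $\sigma$ fails. For every $T\subseteq[m]$ of size $r-1$ and $t\notin T$, the set $V_{T,t}=B\cup z_T\cup\{\bar z_t\}$ is realizable and $\bar z_t\notin\sigma(V_{T,t})$. Realizability implies that no $z_t$ lies in $B$, and that the $z_t$ are distinct if $r\ge2$. The second property implies $|V_{T,t}|>r$, so $B$ is nonempty.

Let $a$ be the first element of $B$. It is among the first $r+1$ elements of every $V_{T,t}$, and it differs from $\bar z_t$ because $B\cup\{z_t\}$ is realizable. Also $|V_{T,t}|\le M+r\le n/2$. Erring on $\bar z_t$ is the same as being correct on $z_t$, so for every agent $i$,
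\begin{equation}\label{eq:blind}
\Pr[h_i\text{ is correct on }z_t]\le\eta\quad\text{when the pool is drawn from }\cD_{V_{T,t},a}.
\end{equation}

Put $\theta=\theta_r(\cI)\le r/n$, and define $\cD$ as follows. With probability $\theta$ a draw is \emph{rare}: it picks a uniform index $t\in[m]$ and returns $z_t$. Each element of $B\setminus\{a\}$ has mass $1/n$, and $a$ has the remaining mass, which is at least $1/2$. This distribution is realizable, and $z_{[m]}$ has mass $\theta$.

\emph{Joint failure.} Draw the pool from $\cD$ and fix $t\in[m]$. If some agent is correct on $z_t$, then one of the following events occurs.
\begin{enumerate}
\item Some agent holds at least $r$ rare draws. This has probability $1/2$.
\item Some agent holds a rare draw with index $t$. This has probability at most $kn\theta/m\le1/8$.
\item For some agent $i$ and some $T\subseteq[m]\setminus\{t\}$ of size $r-1$, all rare draws of agent $i$ have indices in $T$, and $h_i$ is correct on $z_t$.
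\end{enumerate}
For the third event, fix $i$ and $T$, and write $\cD'=\cD_{V_{T,t},a}$. Every example of agent $i$ lies in $B\cup z_T$. An element of $z_T$ has mass $\theta/m\le1/n$ under $\cD$ and mass $1/n$ under $\cD'$. An element of $B\setminus\{a\}$ has the same mass under both. Finally, $\cD(a)\le\cD'(a)+r/n\le(1+2r/n)\cD'(a)$. So each such dataset is at most $(1+2r/n)^n\le e^{2r}$ times as likely under $\cD$ as under $\cD'$. The hypothesis $h_i$ depends only on this dataset and the seed. By \eqref{eq:blind} and a union bound over $i$ and $T$, the third event has probability at most $km^{r-1}e^{2r}\eta=1/8$.

Hence all agents err on $z_t$ with probability at least $1-\frac12-\frac18-\frac18=\frac14$.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
Fix the bit. Draw $n'+1$ examples, let $V$ be the set they form, and hold out one of them, $z$, at a uniformly random position. Let $U$ be the set formed by the others. If $z\in U$, then $g_U$ is correct on $z$ and $U$ does not vouch for $\bar z$, so the learner is correct. Otherwise $z$ occurs only once and $U=V\setminus\{z\}$. A mistake then requires that $g_U$ errs on $z$ or that $U$ vouches for $\bar z$. The latter implies $z\in\sigma(V)$. So at most $d+\ell$ of the $n'+1$ positions give a mistake. By exchangeability, the expected error is at most $(d+\ell)/(n'+1)$.
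\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rescue}]
Draw $w_1,\dots,w_m$ independently from $Q$. By Definition~\ref{def:witness}, there is always a pair $(T,t)$ with $|T|=r$ and $t\notin T$ such that $B\cup w_T$ vouches for $w_t$. There are at most $m^{r+1}$ pairs, and all have the same probability of doing so. Hence $B\cup\{z_1,\dots,z_r\}$ vouches for $z$ with probability at least $m^{-r-1}$. Independently, the bit equals the label of $z$ with probability $1/2$. When both events occur, the learner is correct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Condition on $\cF_t$, with $t<\tau$. By $(*)$, the pairs consisting of $Z_u$ and its mark are i.i.d.\ over $u\notin J_t$. Each such position is marked with probability $\kappa_tP_t\cdot\theta/(\kappa_tP_t)=\theta$. So $W$ has the law of $W_\theta\setminus J_t$. Given $W$, these examples remain independent. The marked ones have law $Q=\cD(\cdot\mid R_t)$, and the unmarked ones have law
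\[
\cD_{t+1}=\frac{\cD_t-\theta Q}{1-\theta}.
\]
On $R_t$, and hence on its subset $R_{t+1}$, this law equals $\kappa_{t+1}\cD$, where
\[
\kappa_{t+1}=\frac{\kappa_t-\theta/P_t}{1-\theta}\ge1-a_t-\frac\theta{P_t}=1-a_{t+1}.
\]
Which examples and which bit are revealed in the rest of the round is determined by $W$. So the unrevealed examples are still i.i.d.\ with law $\cD_{t+1}$, the unrevealed bits are unaffected, and $(*)$ holds at time $t+1$.

If $W_\theta$ is $r$-rich and $\pi(W_\theta)$ misses $J_t$, then $W_\theta\setminus J_t$ is $r$-rich. So $W$ is $r$-rich with probability at least $1/2-\beta_t\ge1/4$. Fix such a $W$. Agent $i(W)$ has not been visited before, since it holds a position outside $J_t$. Condition further on its examples outside $\pi(W)$, and let $B$ be the set they form. Its $r$ examples in $\pi(W)$ are independent draws from $Q$, and its bit is fresh. By Lemma~\ref{lem:rescue}, the conditional expectation of $P_{t+1}$ is at most $(1-4\lambda)P_t$. If $W$ is not $r$-rich, then $P_{t+1}=P_t$. This proves the first inequality.

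For the second, $J_{t+1}$ is the union of $J_t$, $W$ and at most one set $I_i$. By subadditivity, $\beta_{t+1}\le\beta_t+\beta(W)+n\theta$. Let $W'$ be an independent copy of $W_\theta$. The set $\pi(W')$ has at most $r$ elements, and each lies in $W$ with probability at most $\theta$. Therefore
\[
\E[\beta(W)\mid\cF_t]=\Pr[\pi(W')\cap W\ne\emptyset\mid\cF_t]\le r\theta\le n\theta.\qedhere
\]
\end{proof}

\end{document}
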